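# You Are Here: Finite-State Population Protocols can Map Pseudo-Dense Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that anonymous agents with a constant number of states, who meet in random pairs, have no clock and do not know their number $n$, can compute a map of the graph on which they meet. The graph must be an expander with comparable degrees, and its normalized adjacency matrix must be within $c\varepsilon^2$, in operator norm, of a matrix with entries $O(1/n)$. This covers every expander of linear minimum degree, and also many sparse graphs, some of constant degree. No planted partition is assumed, and no gap between nontrivial eigenvalues.

After $O(n\log n)$ interactions, with high probability, every agent permanently holds one of constantly many labels, and all agents hold the same table of label frequencies and edge densities. The labels and the table approximate the matrix within $\varepsilon$ in operator norm, for any fixed $\varepsilon>0$. In particular, the agents compute a weak regularity partition of their own network.

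This determines the time needed to estimate testable parameters of the normalized graph on dense expanders. If the parameter is a function of tree densities, $O(n)$ interactions suffice. Every other one needs $\Omega(n\log n)$ interactions even with unbounded memory, and a finite-state protocol matches that bound.

**Keywords:** Population Protocols, Distributed Community Detection, Regularity Lemma, Graph Limits, Spectral Analysis.

## 1 Introduction

### 1.1 The model and the problem

A population protocol [4] is run by $n$ identical anonymous agents placed on the vertex set $V$ of a graph. Let $A$ be the adjacency matrix divided by the average degree. More generally, $A$ may be any symmetric nonnegative matrix with zero diagonal whose entries sum to $n$.

In each round an ordered pair $(u,v)$, the *initiator* and the *responder*, is drawn with probability $A_{uv}/n$. The two agents then apply a fixed randomized transition rule. All agents start in the same state. A protocol is *finite-state* if it has finitely many states, and neither these nor its transition probabilities depend on $n$. "With high probability" (w.h.p.) means with probability $1-n^{-\Omega(1)}$.

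Becchetti, Clementi, Natale, Pasquale, Raghavendra and Trevisan [1] showed that such agents can learn a global feature of their graph. On a regular graph made of two expanders joined by a sparse cut, agents with $\Theta(\log^2 n)$ memory can tell the two sides apart.

We ask how much of the graph can be learned in this way, and whether the memory has to grow with $n$. The natural goal for a bounded output is a description of the whole graph at a fixed resolution, together with the agent's own position in it.

**Definition 1 (Map).** A *$(C,\varepsilon)$-map* of $A$ consists of a labeling $c:V\to[k]$, with cells $V_i=c^{-1}(i)$, and a *table* $(\alpha,\beta)$. Here $\alpha$ is a probability vector and $\beta\in[0,C]^{k\times k}$ is symmetric. We require
$$\sum_i\Big|\alpha_i-\frac{|V_i|}{n}\Big|\le\varepsilon\qquad\text{and}\qquad\|A-\hat A\|\le\varepsilon,\quad\text{where }\hat A_{uv}=\frac{\beta_{c(u)c(v)}}{n},$$
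and $\|\cdot\|$ is the operator norm.

A map predicts the number of edges between any two vertex sets up to an $O(\varepsilon)$ fraction of all edges. It therefore gives a weak regularity partition in the sense of Frieze and Kannan [11].

### 1.2 Our contribution

Write $d=A\mathbf 1$ for the normalized degrees, $D=\operatorname{diag}(d)$, and $P=D^{-1}A$.

**Definition 2 (Pseudo-dense expanders).** The matrix $A$ is a *$(C,\theta)$-pseudo-dense expander* if

- (i) $1/C\le d_u\le C$ for every $u$;
- (ii) the second largest eigenvalue of $P$ is at most $1-1/C$;
- (iii) $\|A-B\|\le\theta$ for some symmetric $B$ with entries in $[0,C/n]$.

When $\theta=0$ we call it a *$C$-dense expander*.

Every graph with linear minimum degree and constant spectral gap is a dense expander. The class also contains the clustered regular graphs of [1] whose cut is a fixed fraction of the edges and whose remaining eigenvalues have modulus at most $\theta$. In the regular stochastic block model, that eigenvalue bound holds once the degree is a large enough constant.

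Our main result (Theorem 3) is that, for every $C$ and $\varepsilon$, one finite-state protocol computes a $(C,\varepsilon)$-map of every $(C,c_0\varepsilon^2)$-pseudo-dense expander in $O(n\log n)$ rounds, w.h.p. Here $c_0>0$ depends only on $C$. All agents obtain the same table, and the outputs never change afterwards.

Other tasks then reduce to a table lookup.

- **Partition problems.** For small enough $\theta$, the agents optimize any continuous function of part sizes and edge densities up to a small additive error. Max-Cut is an example (Corollary 14).
- **Communities.** For small enough $\theta$, they recover any bounded number of linear-size blocks with separated connection profiles, up to an $\varepsilon$ fraction of the agents. The blocks may have unequal sizes and degrees, and their number is not given (Corollary 14).
- **A gap theorem.** On dense expanders, every testable parameter can be estimated with finitely many states. Either $O(n)$ rounds suffice or $\Theta(n\log n)$ are needed, and we identify which (Theorem 15).

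The running time is optimal. Condition (iii) is necessary up to the square, since a $(C,\varepsilon)$-map exists only if (iii) holds with $\theta=\varepsilon$.

Condition (ii) cannot simply be deleted. On two disjoint equal cliques, the final label frequencies of the cliques are independent and identically distributed. With boundedly many labels they nearly coincide with constant probability, and then the labels do not form a map.

The number of states is an enormous function of $C$ and $\varepsilon$. The theorem concerns the power of the model, and we do not propose the protocol for practical use.

There are two main obstacles.

The first is symmetry. In a regular graph of large degree, all agents initially see the same statistics. Any difference between them must grow out of fluctuations of size $n^{-1/2}$, whereas finite memory causes errors of constant size. We design a finite register that is *exactly* equivalent to a real register acted on by random maps that are usually almost translations. This lets us compare executions at distance $1/\mathrm{poly}(n)$.

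The second is the lack of a clock. Regularity arguments refine a partition in stages, and each stage here lasts $\Theta(n\log n)$ rounds, which no agent can count. We build a finite-state *latch*. It waits that long, takes an almost simultaneous snapshot of the population, and then switches itself off forever.

## 2 Related work

**Community detection by random meetings.** The protocol of [1] treats two equal communities in a regular graph and takes $\Theta(n\log^2n)$ rounds. That paper asks about more communities and about irregular graphs. Its later version [2] handles denser cuts with polylogarithmic work per agent.

The closest result is that of Mallmann-Trenn, Musco and Musco [3], who adapt Oja's method to compute leading eigenvectors. They use real-valued registers, gaps between the leading eigenvalues, parameters that depend on $n$, and phases that start and stop synchronously. For constant gaps, each agent performs polylogarithmic work. We need none of these four assumptions, and the work is $O(\log n)$.

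Our theorem does not contain those results. They allow vanishing cuts or a larger third eigenvalue [1, 2], and give exact recovery of two blocks [3].

**Learning the interaction graph.** Angluin et al. [5] initiated the study of stably computable graph properties, under fairness assumptions. Recent work addresses specific tasks, such as recognizing the complete graph [6] or counting the agents [7], with state spaces that grow with $n$. We know of no earlier population protocol that computes regularity partitions or estimates general testable parameters.

**Finite-state clocks.** Kosowski and Uznański [8] compose finite-state protocols sequentially on the complete graph in polylogarithmic parallel time. Our latch is used only once, but it takes logarithmic parallel time and works on all the graphs we consider.

**Graph limits.** We use the theory in [13]. Grebík and Rocha [14] proved that two graphons have the same tree densities exactly when they are fractionally isomorphic. Böker et al. [15] showed that tree densities determine the power of message-passing neural networks of bounded depth. The $O(n)$ part of Theorem 15 is an asynchronous analogue of their result.

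### 2.1 Borrowed techniques

The outer loop is the energy-increment argument of [11], in a spectral form (compare [12]). Comparing two nearby executions to prove escape from a saddle is an idea of Jin et al. [16]. Our use of an indefinite quadratic form follows Chetaev's classical instability method, and Lemma 7 is a fluid limit in the style of Kurtz [17]. Moving tokens by swaps goes back to [4] and is analyzed on graphs in [9]. Our voting rule is a relative of approximate majority [10].

## 3 The mapping protocol

We use the inner products $\langle f,g\rangle=\frac1n\sum_uf_ug_u$ and $\langle f,g\rangle_\pi=\langle f,Dg\rangle$, where $\pi_u=d_u/n$. Their norms are $\|\cdot\|$ and $\|\cdot\|_\pi$, and $\|\cdot\|_4$ is the norm of $L^4(\pi)$. The operator $P$ is self-adjoint in $L^2(\pi)$.

For a labeling, $\mathbf 1_i$ is the indicator of $V_i$, and $\Pi$ is the projection in $L^2(\pi)$ onto functions that are constant on cells. We also put $Nx=\sum_i\langle\mathbf 1_i,x\rangle_\pi\mathbf 1_i$.

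The protocol consists of constantly many modules, all running from the first round. To *slow* a module by $p$ means to execute it with probability $p$ in each round.

**Registers.** Fix a small rational $\eta>0$, and put $\zeta=\eta^2$ and $q=1/(1+\zeta)$. A register stores a point of $s\mathbb Z\cap[-1+2\zeta,1-2\zeta]$, initially $0$.

- To *write* a real number, round it to one of the two adjacent grid points, at random and without bias.
- To *read*, add independent noise $\xi$ and clip to $[-1,1]$. The density of $\xi$ is symmetric and equals $(1-q)q^j/(2s)$ on $[js,(j+1)s)$ for $j\ge0$.

The rational mesh $s$ is so small that $\Pr(|\xi|+s\le\zeta)\ge1-\zeta$.

A *rule* is a function $F(c,c',z,z')\in\mathbb R^m$ of two labels and two vectors in $[-1,1]^m$. It must be Lipschitz and point strictly inwards: $F^j<0$ if $z^j=1$, and $F^j>0$ if $z^j=-1$.

```
Algorithm 1: one step of rule F on the pair (u,v)
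  z_u, z_v := the values read from the registers of u and v
  u writes z_u + η F(c(u), c(v), z_u, z_v)
  v writes z_v + η F(c(v), c(u), z_v, z_u)
```

For small $\eta$, the values to be written lie in $[-1+3\zeta,1-3\zeta]$, so no register overflows. Real numbers occur only inside a transition. The rules below are piecewise affine with rational coefficients, so all their transition probabilities are rational.

**Amplifiers.** An amplifier searches for a direction in which the operator
$$M=aP^2+bN\qquad(a\in\{0,1\})$$
exceeds a threshold $\mu\in(0,1)$. Put $K=4(a+|b|)+2$ and $\psi(x)=K(|x|-\frac12)_+\operatorname{sgn}x$. The registers are $x,y^0,\dots,y^k$. With small parameters $\kappa$ and $\gamma$, the rule for an agent $u$ with partner $v$ is
$$\begin{aligned}
F^x&=\gamma\big(2a\,y^0_v+2b\,y_v^{c(u)}-\mu x_u-\psi(x_u)\big),\\
F^0&=x_v/2-y_u^0,\\
F^i&=\kappa\,\mathbf 1_i(v)\,x_v/2+(1-\kappa)y_v^i-y_u^i\qquad(1\le i\le k).
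\end{aligned}$$

The amplifier is *$g$-tuned* if $M$ has an eigenvalue above $\mu$ and none in $(\mu-g,\mu+g)$.

A *switch* is the amplifier with $k=1$, $a=0$, $b=1$ and $\mu=1/2$. It is $\frac12$-tuned, and it will settle near one of the constants $\pm x^*$, where $x^*=6/11$.

**Latches.** A *token* is a pair of bits $(o,o')$. In a *vote*, the initiator $u$ replaces its token by $(\operatorname{maj}(o_u,o'_u,o_v),\,o_v)$. A latch consists of a slowed switch and one token per agent, initially $11$.

```
Algorithm 2: one step of the tokens of a latch on the pair (u,v)
  with probability 1 - 5ν:  u and v swap their tokens
  with probability ν:       u votes
  with probability 4ν:      if the stored switch value has |x_u| > 1/4,
                            the token of u becomes 00
```

A token other than $00$ is *live*. A round is live if one of its participants starts it with a live token. A latch can *copy* a register into a separate field, or *load* a register from such a field. In either case, both participants do so in every live round and at no other time.

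**Protocol MAP.** Let $r=\lceil9C^6/\varepsilon^2\rceil$, $g=\varepsilon^2/(4r+4)$, and $\mu_j=\varepsilon^2/2+2jg$ for $0\le j\le r$. At each stage, $k$ denotes the current number of possible labels.

1. **Degrees.** Each agent obtains a first label $\Delta_u$, roughly proportional to $d_u$ (Appendix A).
2. **Refine, $r+1$ times.** Run the amplifiers with $a=1$, $b=-4C^6k$ and thresholds $\mu_0,\dots,\mu_r$. A latch copies their $x$-registers, and the copies are appended to the label.
3. **Measure.** For each $i,j$, run the rule $F=\kappa\mathbf 1_i(u)\mathbf 1_j(v)/2+(1-\kappa)y_v-y_u$. A latch copies $2y_u$ as an estimate of $e_{ij}=\langle\mathbf 1_i,A\mathbf 1_j\rangle$.
4. **Round.** Let $\omega=\varepsilon^2/k^2$. For each $i,j$, a latch loads a switch with the grid point nearest to $x^*$ if the agent's estimate is within $\omega/4$ of $\omega\mathbb Z$, and with its negative otherwise. A later latch copies the sign of the switch. The agent rounds its estimate to $\omega\mathbb Z$ if the sign is positive, and to $\omega(\mathbb Z+\frac12)$ otherwise. Call the positive part of the result $\hat e_{ij}$.
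5. **Agree.** A latch loads each bit of $\hat e$ into a separate token, as $00$ or $11$. These tokens evolve by slowed votes only.

An agent outputs its label and the table that Lemma 4 computes from the first bits of these tokens.

## 4 Protocol analysis and the main result

### 4.1 The main theorem and an overview of the analysis

**Theorem 3.** For every integer $C\ge2$ there is $c_0>0$ with the following property. For every $\varepsilon\in(0,1)$ there is a finite-state protocol that, on every $(C,c_0\varepsilon^2)$-pseudo-dense expander, w.h.p. reaches within $O(n\log n)$ rounds a configuration in which

1. all agents output the same table;
2. this table and the agents' labels form a $(C,\varepsilon)$-map;
3. no sequence of further interactions changes any output.

Section 4.2 reduces the theorem to finding vectors with a large Rayleigh quotient. Section 4.3 shows that an amplifier follows a gradient flow for $O(n)$ rounds at a time. This flow has an unstable equilibrium at the origin, and the fluid limit says nothing about leaving it. Section 4.4 proves that the protocol does leave it, and then analyzes the latch. Section 4.5 assembles the stages.

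Throughout, $A$ is a $(C,\theta)$-pseudo-dense expander, and constants never depend on $n$ or $A$. "For small $\kappa\gg\gamma\gg\eta$" means that each parameter is sufficiently small in terms of everything chosen before it.

Write $P=P_0+E$ with $P_0=D^{-1}B$. Then
$$\|P_0f\|_\infty\le C^3\,\mathbb E_\pi|f|,\qquad\|E\|_\pi\le C\theta,\qquad\|E\|_{\infty\to\infty}\le2C^2 .$$
The Riesz–Thorin theorem, applied to $E$, gives
$$\|Pf\|_4\le C^3\|f\|_\pi+\theta'\|f\|_4,\qquad\theta'=\sqrt{2C^3\theta}.\tag{1}$$
The Hilbert–Schmidt norm of $P_0$ on $L^2(\pi)$ is at most $C^3$. Hence, if $C\theta\le\varepsilon/10$,
$$\text{at most $r$ orthonormal vectors $f\in L^2(\pi)$ satisfy }\|Pf\|_\pi^2\ge\varepsilon^2/5,\tag{2}$$
because each of them has $\|P_0f\|_\pi\ge\varepsilon/3$.

### 4.2 A sufficient condition for a map

In this subsection, constants depend only on $C$.

**Lemma 4.** Let $\theta\le\varepsilon^2$. Suppose that each label $i$ determines a number $\Delta_i$, and that

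- for some $T>0$, the vector $\hat d_u=\Delta_{c(u)}/T$ has entries $\Theta(1)$ and $\|\hat d-d\|\le\varepsilon^2$;
- $\|P(I-\Pi)\|_\pi\le\varepsilon$;
- the numbers $\hat e_{ij}\ge0$ satisfy $\sum_{ij}|\hat e_{ij}-e_{ij}|\le\varepsilon^2$.

Let $\alpha_i$ be proportional to $\sum_j\hat e_{ij}/\Delta_i$. Let $\beta\in[0,C]^{k\times k}$ be a symmetric matrix minimizing
$$\max_{\sigma,\sigma'\in\{\pm1\}^k}\ \sum_{ij}\sigma_i\sigma'_j(\hat e_{ij}-\alpha_i\alpha_j\beta_{ij}).$$
Then $(\alpha,\beta)$ and the labeling form a $(C,O(\varepsilon))$-map.

*Proof.* Put $\alpha_i^*=|V_i|/n=\sum_{u\in V_i}\pi_u/d_u$. Since $\sum_je_{ij}=\pi(V_i)$, the first and third hypotheses give $\sum_i|\alpha_i-\alpha_i^*|=O(\varepsilon^2)$.

Let $\Pi_0$ replace a function by its unweighted average on each cell. With $\hat D=\operatorname{diag}(\hat d)$,
$$A=\hat D\Pi P+(D-\hat D)\Pi P+D(I-\Pi)P .$$
The first term has its range inside that of $\Pi_0$. The second has norm $O(\varepsilon^2)$, as one sees by splitting $P=P_0+E$. The third has norm $O(\varepsilon)$, by self-adjointness. So $\|(I-\Pi_0)A\|=O(\varepsilon)$. Since $A$ is symmetric, $\|A-\Pi_0B\Pi_0\|=O(\varepsilon)$.

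Write the entries of $\Pi_0B\Pi_0$ as $\beta^*_{c(u)c(v)}/n$, with $\beta^*_{ij}\in[0,C]$. By (iii), the objective at $\beta^*$ is $O(\varepsilon^2)$, so the same holds at $\beta$. Thus $\hat A-\Pi_0B\Pi_0$ has $L^\infty\to L^1$ norm $O(\varepsilon^2)$. Its $L^1\to L^\infty$ norm is at most $C$. By interpolation, its operator norm is $O(\varepsilon)$. ∎

**Lemma 5.** Let $C\theta\le\varepsilon/10$ and $M=P^2-4C^6kN$.

(a) If $\|P(I-\Pi)\|_\pi>\varepsilon$, then some threshold $\mu_j$ gives a $g$-tuned amplifier.

(b) If $\langle x,Mx\rangle_\pi>\frac{\varepsilon^2}2\|x\|_\pi^2$, then $f=(I-\Pi)x$ is nonzero and $\|Pf\|_\pi^2\ge\frac{\varepsilon^2}5\|f\|_\pi^2$.

*Proof.* (a) The operator $N$ vanishes on the range of $I-\Pi$, so $M$ has an eigenvalue above $\varepsilon^2>\mu_r$. Since $M\preceq P^2$, (2) shows that at most $r$ eigenvalues exceed $\varepsilon^2/4$. One of the $r+1$ disjoint intervals $(\mu_j-g,\mu_j+g)$ therefore contains none.

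(b) We have $\mathbb E_\pi|\Pi x|=\sum_i|\langle\mathbf 1_i,x\rangle_\pi|\le\sqrt{k\langle x,Nx\rangle_\pi}$. Consequently
$$\|Px\|_\pi^2\le2\|Pf\|_\pi^2+4C^6k\langle x,Nx\rangle_\pi+4C^2\theta^2\|x\|_\pi^2 .$$
The hypothesis now gives $\|Pf\|_\pi^2>(\varepsilon^2/4-2C^2\theta^2)\|x\|_\pi^2$, which suffices. ∎

### 4.3 The evolution of the state: Windows of $O(n)$ rounds

**Lemma 6 (Registers as random maps).** There is a random $2$-Lipschitz map $\mathcal T:[-1+\zeta,1-\zeta]\to[-1,1]$ such that $\mathcal T(z)$ has the law obtained by writing $z$ and then reading it. With probability at least $1-\zeta$, for all $z,z'$,
$$|\mathcal T(z)-z|\le\zeta,\qquad|\mathcal T(z)-\mathcal T(z')-(z-z')|\le\zeta|z-z'|.\tag{3}$$

*Proof.* Let $p$ be the density of $\xi$, and let $R_z$ be the distribution function of the value read before clipping. If $z=(j+t)s$ with $0<t<1$, then for almost every $y$,
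$$-\partial_zR_z(y)=\frac1s\int_{y-(j+1)s}^{y-js}p,\qquad\partial_yR_z(y)=(1-t)p(y-js)+t\,p(y-(j+1)s).$$
Both quantities are averages of the values of $p$ on the same two adjacent grid intervals. Their ratio therefore lies in $[q,1/q]$.

Take one uniform $U\in(0,1)$. All difference quotients of $z\mapsto R_z^{-1}(U)$ then lie in $[q,1/q]\subseteq[1-\zeta,1+\zeta]$. Rounding moves a number by at most $s$, so $|R_z^{-1}(U)-z-R_0^{-1}(U)|\le s$.

Let $\mathcal T(z)$ be $R_z^{-1}(U)$ clipped to $[-1,1]$. If $|R_0^{-1}(U)|+s\le\zeta$, no clipping occurs and (3) holds. ∎

The *intended value* of a register is the last real number written to it, or its starting value if nothing has been written. Algorithm 1 reads each stored value exactly once. Hence the intended values $z_t$ form a Markov chain, in which every read applies a fresh copy of $\mathcal T$. Stored and intended values differ by at most $\zeta$, and we distinguish them only in Lemma 9.

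Put $h=2\eta/n$. The *flow* of a rule is the differential equation
$$\dot z_u=\sum_vA_{uv}F(c(u),c(v),z_u,z_v).$$
It preserves the cube. Its right-hand side is bounded, and Lipschitz in $\|\cdot\|$, uniformly in $A$.

**Lemma 7 (Tracking).** Fix a rule and $T,\delta>0$, and let $\eta$ be small. W.h.p. the following holds for all $t_0\le n^2$. During the $T/h$ rounds after $t_0$, the vector $z_t$ stays within $\delta$ of the flow started at $z_{t_0}$ and run for time $h(t-t_0)$. This remains true if at most $\eta^2n$ external changes are made to registers or labels in that window.

*Proof.* Let $X_t$ be the squared distance from the flow. A step or an external change alters $X_t$ by $O(1/n)$. By Lemma 6 and the Lipschitz bound, the expected effect of a step is at most
$$O(hX_t)+O\big((\eta^2+\zeta)/n\big)=h\,O(X_t+\eta).$$
This estimate also covers the agents with changed labels, who take part in a round with probability $O(\eta^2)$.

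By Azuma's inequality, the martingale part stays below $n^{-1/3}$ except with probability $e^{-\Omega(n^{1/3})}$. Gronwall's inequality gives $X_t=O(e^{O(T)}\eta)$. Take a union bound over $t_0$. ∎

For an amplifier, put $H=D(M-\mu I)$, which is symmetric, and define
$$\Phi(x)=\tfrac12\langle x,Hx\rangle-\tfrac1{2K}\mathbb E_\pi\psi(x)^2,\qquad\nabla\Phi(x)=Hx-D\psi(x).$$
For fixed $x$, the equilibrium of the $y$-registers is $y=Gx$, where
$$(Gx)^0=\tfrac12Px,\qquad(Gx)^i=\tfrac12\kappa\,(I-(1-\kappa)P)^{-1}P(\mathbf 1_ix).$$
By (ii), the Markov operator $\kappa(I-(1-\kappa)P)^{-1}P$ is within $C\kappa$ of $\mathbb E_\pi$ on $L^2(\pi)$. The flow can thus be written as
$$\dot x=\gamma\big(\nabla\Phi(x)+E_1x+E_2(y-Gx)\big),\qquad\dot y=-\mathcal L(y-Gx).\tag{4}$$
Here $\|E_1\|=O(\kappa)$ and $\|E_2\|,\|G\|=O(1)$, with constants independent of $\kappa$ and $\gamma$. The operator $\mathcal L$ is block diagonal with blocks $D$ and $D-(1-\kappa)A$. It is symmetric, and $\mathcal L\succeq(\kappa/C)I$.

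**Lemma 8.** Fix $T,\delta>0$ and take small $\kappa\gg\gamma\gg\eta$. In the sense of Lemma 7, over windows of $T/(\gamma h)$ rounds, $x_t$ stays within $\delta$ of the gradient flow $\dot x=\nabla\Phi(x)$, run for time $\gamma h(t-t_0)$. The starting values of $y$ are arbitrary.

*Proof.* Along (4), $e=y-Gx$ satisfies $\frac d{dt}\|e\|\le-\frac\kappa C\|e\|+O(\gamma)$. Hence $\gamma\int_0^{T/\gamma}\|e\|\,dt=O((1+T)\gamma/\kappa)$. Apply Gronwall's inequality and then Lemma 7. ∎

### 4.4 The evolution of the state: Windows of $O(n\log n)$ rounds

#### 4.4.1 Leaving the origin

Fix $C,k,a,b,\mu,g$, and consider a $g$-tuned amplifier with fixed labels. Assume that $\theta\le c_1\mu$, where $c_1>0$ is small and depends only on $C$. Increasing $\theta$ weakens (iii), so we may take $\theta=c_1\mu$.

Every eigenvalue of $H$ has modulus at least $g/C$. The operator $M$ is within $C\theta\le\mu/2$ of an operator of bounded Hilbert–Schmidt norm, so it has $O(1)$ eigenvalues above $\mu$. By Sylvester's law of inertia, $H$ has $O(1)$ positive eigenvalues.

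If $Hv=\lambda v$ with $\lambda>0$, then $(\mu+\lambda/d_u)v_u=(Mv)_u$. Using (1) twice,
$$\mu\|v\|_4\le\|Mv\|_4\le O(\|v\|)+\theta'^2\|v\|_4 ,$$
so $\|v\|_4=O(\|v\|)$. Let $\Pi_+$ be the projection onto the positive eigenspace of $H$. It follows that $\|\mathbf 1_S\Pi_+\|=O((|S|/n)^{1/4})$ for every $S\subseteq V$.

Put $\Sigma=2\Pi_+-I$. There is then a constant $\rho>0$ such that
$$\langle\Sigma f,(H-D\Gamma)f\rangle\ge\frac g{2C}\|f\|^2\tag{5}$$
for every diagonal $\Gamma$ with entries in $[0,K]$ whose support $S$ has size at most $32\rho^2n$. Indeed, $\langle\Sigma f,Hf\rangle\ge\frac gC\|f\|^2$, while
$$-\langle\Sigma f,D\Gamma f\rangle\ge-2\langle\Pi_+f,D\Gamma f\rangle\ge-2CK\|\mathbf 1_S\Pi_+\|\,\|f\|^2 .$$

**Lemma 9 (Main).** For small $\kappa\gg\gamma\gg\eta$ there is $L$ such that, from any configuration, with probability $1-O(n^{-1/12})$ the stored vector satisfies $\|x_t\|>\rho/2$ for some $t\le Ln\log n$.

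*Proof.* Let $v$ be a unit eigenvector of $H$ with positive eigenvalue, and put $w^*=(v,Gv)$. Then $\|w^*\|_4=O(1)$.

Run two copies $z_t,z'_t$ of the chain of intended values, using the same pairs and the same maps $\mathcal T$. Suppose their difference $w_t$ starts at $\lambda w^*$, with $n^{-3}\le\lambda\le n^{-2}$. We first show that, with probability $1-O(n^{-1/3}\log n)$, at least one copy leaves the ball $\|x\|\le\rho$ within $Ln\log n$ rounds.

*Step 1: the difference.* When (3) holds for all the maps used in a round, each read changes a difference by a factor $1+O(\zeta)$. Otherwise, which has probability $O(\zeta)$ independently of the past and of the pair, the factor is at most $2$ in modulus.

Thus the conditional mean of $w_{t+1}-w_t$ is, up to relative errors of order $\zeta/n$, equal to $h$ times the right-hand side of
$$\dot w^x=\gamma\big((H-D\Gamma)w^x+E_1w^x+E_2e\big),\qquad\dot w^y=-\mathcal Le,\qquad e=w^y-Gw^x.\tag{6}$$
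Here $\Gamma_{uu}\in[0,K]$ is the expected difference quotient of $\psi$ at the two values read by $u$, counted as zero when (3) fails. It vanishes unless $|x_u|>1/4$ or $|x'_u|>1/4$. So (5) applies while both copies are in the ball.

Below we use quadratic forms of $w$ and sums of fourth powers. For these, the expected increment is $h$ times the derivative along (6), with errors $O(\eta h)\|w\|^2$ and $O(\eta h)\|w\|_4^4$ respectively. The errors come from the reads and from terms of second order in $\eta$.

*Step 2: a growing quadratic form.* Let $Q(w)=\langle w^x,\Sigma w^x\rangle-\|e\|^2$, so that $Q(w^*)=1$. Along (6), inequality (5) gives
$$\tfrac12\dot Q\ge\gamma\Big(\frac g{2C}-O(\kappa)\Big)\|w^x\|^2+\Big(\frac\kappa C-O(\gamma)\Big)\|e\|^2-O(\gamma)\|w^x\|\|e\|.$$
For small $\kappa\gg\gamma$, this is at least a positive constant times $\|w\|^2$. For small $\eta$, while both copies are in the ball,
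$$\mathbb E[Q(w_{t+1})-Q(w_t)\mid\text{past}]\ge c\|w_t\|^2/n\tag{7}$$
with $c>0$ constant.

*Step 3: the difference stays spread out.* If $\dot f=D(f'-f)$, the inequalities of Hölder and Young give $\frac d{dt}\langle\mathbf 1,f^4\rangle\le\|f'\|_4^4-\|f\|_4^4$. Let $X,Y_0,\dots,Y_k$ be the $L^4(\pi)$ norms of the components of $w$. From the rule, from (1), and from $\Gamma\succeq0$, we obtain
$$\begin{aligned}
\tfrac1{\gamma\mu}\tfrac d{dt}\langle\mathbf 1,(w^x)^4\rangle&\le-X^4+\mu^{-4}\big(2\theta'Y_0+2|b|\textstyle\sum_{i\ge1}Y_i+O(\|w\|)\big)^4,\\
\tfrac d{dt}\langle\mathbf 1,(w^0)^4\rangle&\le-Y_0^4+\big(\theta'X+O(\|w\|)\big)^4,\\
\tfrac d{dt}\langle\mathbf 1,(w^i)^4\rangle&\le-Y_i^4+\big(\theta'Y_i+\kappa X+O(\|w\|)\big)^4 .
\end{aligned}$$
Add these with weights $1$, $54(2\theta'/\mu)^4$, and a large constant independent of $\kappa$. Use $(p_1+p_2+p_3)^4\le27\sum p_j^4$. Every $Y_i^4$ then has a negative coefficient. The coefficient of $X^4$ is $-1$, plus an absolute multiple of $(\theta'^2/\mu)^4$, plus $O(\kappa^4)$. It is negative when $c_1$ and $\kappa$ are small.

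We have obtained a function $Z(w)=\Theta(\|w\|_4^4)$ such that, for small $\eta$ and some $c'>0$,
$$\mathbb E[Z(w_{t+1})\mid\text{past}]\le(1-c'/n)Z(w_t)+O(\|w_t\|^4/n).$$
From now on, constants may depend on $\eta$. Let $R_t=\max_{j\le t}\|w_j\|^2$. Since $R_t$ is nondecreasing, induction gives
$$\mathbb E[Z(w_t)/R_t^2]=O(1)\quad\text{for all }t.\tag{8}$$

*Step 4: concentration.* Consider a quadratic form $\langle w,\mathcal Qw\rangle$ with $\mathcal Q$ symmetric and $\|\mathcal Q\|=O(1)$. A step on $(u,v)$ changes it by at most
$$O(1/n)\,\big(|(\mathcal Qw)_u|+|(\mathcal Qw)_v|+|w_u|+|w_v|\big)\big(|w_u|+|w_v|\big).$$
Let $m_t$ be this increment minus its conditional mean. Hölder's inequality and (8) give
$$\mathbb E|m_t/R_t|^{4/3}=O(n^{-4/3})\,\mathbb E\big[(Z(w_t)/R_t^2)^{1/3}\big]=O(n^{-4/3}).$$

The von Bahr–Esseen inequality [18] states that martingale differences satisfy $\mathbb E|\sum X_j|^p\le2\sum\mathbb E|X_j|^p$ for $1\le p\le2$. Combine it with Doob's maximal inequality. For any fixed $\delta>0$, with probability $1-O(n^{-1/3}\log n)$, all partial sums of $m_t/R_t$ up to round $Ln\log n$ are at most $\delta$ in modulus. Summation by parts then gives $|\sum_{j<t}m_j|\le2\delta R_t$.

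Apply this to both $\|w\|^2$ and $Q$, and put
$$S_t=\|w_0\|^2+\frac1n\sum_{j<t}\|w_j\|^2 .$$
The drift of $\|w_t\|^2$ is $O(\|w_t\|^2/n)$. So $R_t\le O(S_t)+2\delta R_t$, and hence $R_t=O(S_t)$. While both copies remain in the ball, (7) gives $Q(w_t)\ge\Omega(S_t)-2\delta R_t$.

For small $\delta$, this implies $\|w_t\|^2=\Omega(S_t)$, and therefore $S_{t+1}\ge(1+\Omega(1/n))S_t$. But $S_0\ge n^{-6}$ and $\|w_t\|=O(1)$. For a large constant $L$, one copy must leave the ball by round $Ln\log n$.

*Step 5: many copies.* Let $z_0$ be the given configuration, and let $p$ be the probability that the conclusion of the lemma fails. Start $m=\lceil n^{1/12}\rceil$ coupled copies with intended values $z_0+jn^{-3}w^*$, for $0\le j<m$.

Writing any one of these vectors produces exactly $z_0$, except with probability $O(1/n)$. So each copy stays in the ball with probability at least $p-O(1/n)$. By a union bound over pairs, at most one copy stays in the ball, except with probability $O(m^2n^{-1/3}\log n)$. Hence $p\le1/m+O(n^{-1/6}\log n)$. ∎

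**Lemma 10 (Amplification).** There is $\varphi>0$ such that, for small $\kappa\gg\gamma\gg\eta$ and some $L$, the following holds from any configuration. W.h.p., $\Phi(x_t)\ge\varphi/2$ for all $Ln\log n\le t\le n^2$.

*Proof.* We first find $\varphi>0$ such that, on the cube,
$$\Phi(x)\le\varphi\quad\Longrightarrow\quad\|\nabla\Phi(x)\|=\Omega(\|x\|).\tag{9}$$
If $\|x\|\le\rho$, write $\psi(x)=\Gamma x$ and use (5). If $\|x\|>\rho$, use
$$\langle x,\nabla\Phi(x)\rangle=2\Phi(x)-\tfrac12\mathbb E_\pi|\psi(x)|,\qquad\|\nabla\Phi(x)\|\ge\tfrac gC\|x\|-C\|\psi(x)\| .$$
If both $\Phi(x)$ and $\|\nabla\Phi(x)\|$ were at most $\varphi$, the identity would give $\|\psi(x)\|=O(\sqrt\varphi)$. For small $\varphi$, this contradicts the inequality. So (9) holds.

Along the gradient flow, $\Phi$ is nondecreasing. While $\Phi\le\varphi$, (9) gives $\dot\Phi=\Omega(\|x\|^2)=\Omega(|\Phi|)$. Also $\|\dot x\|=O(\|x\|)$. Hence, for some constant $\varphi_1\in(0,\varphi/2)$, a trajectory starting with $\|x\|\ge\rho/3$ either reaches level $\varphi$ or gains $2\varphi_1$ in one unit of time.

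There is therefore a constant $T$ with these properties:

- every trajectory has $\Phi\ge-\varphi_1/2$ at time $T$;
- a trajectory starting with $\|x\|\ge\rho/3$ and $\Phi\ge-\varphi_1$ has $\Phi\ge\varphi$ at time $T$;
- so does a trajectory starting with $\Phi\ge\varphi/2$.

Apply Lemma 8, with the error in $\Phi$ at most $\varphi_1/2$. After the first window, $\Phi(x_t)\ge-\varphi_1$ in every round. Lemma 9 then supplies a round with $\|x_t\|\ge\rho/3$, and one window later $\Phi\ge3\varphi/4$. By induction, $\Phi\ge3\varphi/4$ at the end of each later window, and $\Phi\ge\varphi/2$ inside it. ∎

**Lemma 11 (The switch).** Let $\theta\le c_1/2$ and $\delta>0$. There are parameters for the switch, and constants $L,\delta'>0$, such that each of the following holds w.h.p.

(a) From any configuration, there is $\sigma\in\{\pm1\}$ with $\|x_t-\sigma x^*\mathbf 1\|\le\delta$ for all $Ln\log n\le t\le n^2$.

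(b) If $\|x_0-\sigma x^*\mathbf 1\|\le\delta'$ and at most $\delta'n$ external changes occur, then $\|x_t-\sigma x^*\mathbf 1\|\le\delta$ for all $t\le n^2$.

(c) For any fixed $L_0\ge1$, a switch started at zero and slowed by $p=1/(12CL_0)$ has $\|x_t\|\le\delta$ for all $t\le L_0n\log n$.

*Proof.* Put $\bar x=\mathbb E_\pi x$, so that $\nabla\Phi=D(\bar x\mathbf 1-x/2-\psi(x))$. The function $z/2+\psi(z)$ has slope at least $1/2$. A small gradient therefore forces $x$ to be close to a constant $z$ with $\psi(z)$ close to $z/2$. Such a $z$ is close to $0$ or to $\pm x^*$. Moreover, by Jensen's inequality,
$$\Phi(x)\le\big(\bar x^2/4-\psi(\bar x)^2/12\big)-\tfrac14\operatorname{Var}_\pi(x).$$
So $\Phi$ is maximized at $\pm x^*\mathbf 1$, and every near-maximizer is close to one of these two points.

It follows that the gradient flow raises $\Phi$ from $\varphi/2$ to within any fixed tolerance of its maximum in bounded time. Lemma 8, applied window by window, keeps $\Phi(x_t)$ near the maximum. The sign cannot change, since one round moves $x$ by $O(n^{-1/2})$. This proves (b) and, together with Lemma 10, also (a).

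For (c), condition on the list of executed steps and their pairs. The rule and the registers are symmetric under negation, so each $x_u$ has mean zero. Let $I_v$ be the set of agents reachable from $v$ by a time-ordered chain of executed steps. Two agents have independent states unless some $I_v$ contains both.

The set $I_v$ grows by one in a round with probability at most $2Cp|I_v|/n$. Hence $\mathbb E|I_v|^2\le e^{6Cpt/n}\le\sqrt n$, and
$$\mathbb E\,\bar x_t^2\le\sum_v\mathbb E\,\pi(I_v)^2\le C^2n^{-1/2}.$$
Since $\bar x_t$ moves by $O(1/n)$ per round, Chebyshev's inequality at $O(\log n)$ rounds shows that w.h.p. $|\bar x_t|$ stays below any fixed constant.

Along the gradient flow, $\frac d{dt}\|x\|\le C|\bar x|-\|x\|/(2C)$. Apply Lemma 8 to successive windows, each long enough for the last term to halve the norm. This proves (c). ∎

#### 4.4.2 Dealing with the missing clock

Give the tokens $00,01,10,11$ the weights $0,1,2,4$. Let $\Psi$ be the total weight and $S$ the set of agents with live tokens. Then $|S|\le\Psi\le4|S|$. Put $\delta_0=1/(16C^2)$, and assume $\theta\le\min\{1/(16C),c_1/2\}$.

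**Claim 12.** The expected change of $\Psi$ in a vote is at most $3\pi(S)$. If $|S|\le\delta_0n$, it is at most $-|S|/(2Cn)$. The same holds with the bits $0$ and $1$ exchanged.

*Proof.* For the four tokens, the changes are $0,-1,-2,-2$ if $o_v=0$, and $1,3,2,0$ if $o_v=1$. This gives the first bound. It also shows that the change is at most
$$o_v-o_u-\mathbf 1_S(u)+4\,\mathbf 1_S(u)\mathbf 1_S(v).$$
Both $u$ and $v$ have law $\pi$, so the mean is at most $-\pi(S)+4\langle\mathbf 1_S,A\mathbf 1_S\rangle$. Finally, $\pi(S)\ge|S|/(Cn)$, and (iii) gives $\langle\mathbf 1_S,A\mathbf 1_S\rangle\le(C|S|/n+\theta)|S|/n\le|S|/(8Cn)$. ∎

**Lemma 13 (The latch).** For every $\delta>0$ there is $W$ such that, for every $L_0\ge1$, some latch has the following property. W.h.p. there is a round $\tau\ge L_0n\log n$ for which

(a) all but $\delta n$ agents take part in a live round during $[\tau-Wn,\tau]$;

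(b) at most $\delta n$ live rounds occur after $\tau+Wn$;

(c) no live token exists after round $O(n\log n)$.

It matters below that $W$ does not depend on $L_0$.

*Proof.* Let $\tau$ be the first round with $\Psi\le\delta_0n/2$.

*Location of $\tau$.* By Lemma 11, choose the switch so that the set $\{|x_u|>1/4\}$ has $\pi$-measure at most $\delta_0/(300C)$ until round $L_0n\log n$, and its complement satisfies the same bound from some round $O(n\log n)$ on.

In the first period, use the weight $\Psi'$ with the bits exchanged, which starts at $0$. When $\delta_0n/2\le\Psi'\le\delta_0n$, its drift is at most
$$\nu\Big(-\frac{\delta_0}{16C}+\frac{16\delta_0}{300C}\Big)<0 .$$
Azuma's inequality keeps $\Psi'\le\delta_0n$ w.h.p., so $\tau\ge L_0n\log n$.

Before $\tau$ we have $\pi(S)\ge\delta_0/(8C)$. In the second period, the drift of $\Psi$ is then at most $\nu(3\pi(S)-4\pi(S)+4\delta_0/(300C))$, which is below a negative constant. Thus $\tau=O(n\log n)$ w.h.p.

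*Proof of (a).* Fix $U\subseteq V$ with $|U|\ge\delta n$, and let $p_0=\delta_0\delta/(8C^2)$. Before $\tau$, we have $\pi(S)\pi(U)\ge p_0$. Put $\tilde P=(I+P)/2$. Choose $\ell$ with $(1-\frac1{2C})^\ell\le p_0/2$, and set
$$f=\tfrac12\sum_{j<\ell}\tilde P^j\mathbf 1_U,\qquad\text{so that}\quad(I-P)f=\mathbf 1_U-\tilde P^\ell\mathbf 1_U,\quad0\le f\le\ell .$$
By (ii), the expected effect of a swap on $X=\sum_{u\in S}f_u$ is
$$-2\langle\mathbf 1_S,(I-P)f\rangle_\pi\ge-2\pi(S\cap U)+p_0 .$$

Let $J$ count the rounds whose initiator lies in $S\cap U$. Before $\tau$, the drift of $X+2J$ is at least $(1-5\nu)p_0-5\nu\ell$. Fix $\nu$ so that this is at least $p_0/2$.

The increments of $X+2J$ are at most $\ell+2$ in modulus, and $0\le X\le\ell n$. For large $W$, Azuma's inequality shows that a given window of $Wn$ rounds ends by $\tau$ with $J$ unchanged with probability at most $4^{-n}$. A union bound over all sets $U$ and polynomially many windows proves (a).

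*Proof of (b) and (c).* The weight $\Psi$ changes only in live rounds, and a round is live with probability between $\pi(S)$ and $2\pi(S)$. While $\Psi\le\delta_0n$, Claim 12 thus gives a drift of at most $-\nu/(4C^2)$ per live round.

Suppose $\Psi\le\lambda n$ at a stopping time, with $\lambda\le\delta_0/2$ a positive constant. By Azuma's inequality, w.h.p. $\Psi$ never again reaches $\delta_0n$, and at most $8C^2\lambda n/\nu$ live rounds remain.

Use this first at $\tau$, and then at the first round with $\Psi\le\lambda_1n$, where $\lambda_1=\min\{\delta_0/2,\ \delta\nu/(8C^2)\}$. Between these two times, each round is live with probability at least $\lambda_1/(4C)$. They are therefore at most $Wn$ rounds apart w.h.p., for large $W$. This proves (b).

Finally, below $\delta_0n$ the expectation of $\Psi$ contracts by the factor $1-\nu/(8Cn)$ in each round, and $\Psi=0$ is absorbing. This proves (c). ∎

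Now slow a module by $\delta/W$. W.h.p. it executes at most $4\delta n$ steps in each window of $2Wn$ rounds before round $n^2$. Lemma 13 gives the two operations used by the protocol.

- **Copying.** The field is permanently frozen after $O(n\log n)$ rounds. On all but $11\delta n$ agents, it equals the value of the register at round $\tau$.
- **Loading.** If the field was frozen before round $\tau-Wn$, then at round $\tau+Wn$ the register equals it on all but $9\delta n$ agents. At most $2\delta n$ loads follow, and none after round $O(n\log n)$.

### 4.5 Wrapping up: Proof of Theorem 3

We may assume that $\varepsilon$ is rational. Take $c_0$ so small that all the preceding restrictions on $\theta$ hold. This is possible because every threshold $\mu$ is at least $\varepsilon^2/2$.

No module is influenced by a later one. We first choose the accuracies and slowdowns of the modules, and then the delays $L_0$ of the latches, in order. Each delay is long enough for the previous fields to freeze and for the current module to converge, with $Wn$ rounds to spare. Lemmas 10 and 11(a) allow any starting configuration, so what a module did before its input froze is irrelevant. There are constantly many modules, so the total time is $O(n\log n)$ and all their guarantees hold together w.h.p.

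**Degrees.** Lemma 16, with accuracy $\varepsilon^2$, gives the first hypothesis of Lemma 4.

**Refine.** Suppose that the partition entering a refinement has $\|P(I-\Pi)\|_\pi>\varepsilon$. By Lemma 5(a), one amplifier is tuned. By Lemma 10, it has $\Phi(x_\tau)\ge\varphi/2$. The function $\Phi$ is Lipschitz on the cube, so a sufficiently accurate copy $\hat x$ has $\Phi(\hat x)>0$. In particular, $\langle\hat x,M\hat x\rangle_\pi>\mu\|\hat x\|_\pi^2$.

Lemma 5(b) gives a unit vector $f$ with $\|Pf\|_\pi^2\ge\varepsilon^2/5$. This vector is constant on the new cells, and orthogonal to all functions constant on the old cells.

The quantity $\|P(I-\Pi)\|_\pi$ cannot increase under refinement. If it still exceeded $\varepsilon$ at the end, we would have $r+1$ such orthonormal vectors, contradicting (2). So the second hypothesis of Lemma 4 holds.

**Measure.** The flow of this rule contracts at rate at least $\kappa/C$ towards
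$$\tfrac12\kappa(I-(1-\kappa)P)^{-1}(\mathbf 1_i\cdot P\mathbf 1_j).$$
By (ii), this vector is within $O(\kappa)$ of the constant $e_{ij}/2$. By Lemma 7 and copying, all but an arbitrarily small fixed fraction of the agents obtain every $e_{ij}$ with error less than $\omega/8$. Call these agents *good*.

**Round.** After loading has ended, Lemma 11(a) makes each switch select a sign, which almost all agents copy. There are three cases.

- If $e_{ij}$ is within $\omega/8$ of $\omega\mathbb Z$, all good agents load the positive value. By Lemma 11(b), the sign is positive, and the good agents round identically.
- If $e_{ij}$ is within $\omega/8$ of $\omega(\mathbb Z+\frac12)$, the same argument applies with the negative sign.
- Otherwise, the good estimates are not separated by a point of either lattice. Either sign then gives identical rounding.

So all but an arbitrarily small fixed fraction of the agents hold the same $\hat e$, and $\sum_{ij}|\hat e_{ij}-e_{ij}|\le k^2\omega=\varepsilon^2$.

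**Agree.** For each bit, measure the weight $\Psi$ relative to its correct value. Choose the accuracies so that the weight at round $\tau+Wn$, plus everything added by later loads, is at most $\delta_0n/2$.

By Claim 12 and Azuma's inequality, $\Psi$ stays below $\delta_0n$. After the last load, it reaches zero within $O(n\log n)$ rounds w.h.p. All agents now hold the same $\hat e$. No latch has a live token, and votes cannot change unanimous tokens. The outputs are therefore permanent.

Lemma 4, with a fixed choice of minimizer, gives a $(C,O(\varepsilon))$-map whose constant depends only on $C$. Rescaling $\varepsilon$ and $c_0$ completes the proof. ∎

### 4.6 What a map is good for

The *profile* of a partition $U_1,\dots,U_m$ of $V$ is the list of the numbers $|U_l|/n$ and $\langle\mathbf 1_{U_l},A\mathbf 1_{U_{l'}}\rangle$.

**Corollary 14.** Fix $C$, $\varepsilon>0$ and one of the tasks below. There are $\theta>0$ and a finite-state protocol that performs the task on all $(C,\theta)$-pseudo-dense expanders, with permanent outputs, in $O(n\log n)$ rounds w.h.p.

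(a) For a fixed $m$ and a fixed continuous function of the profile, find a partition whose value is within $\varepsilon$ of the maximum.

(b) Suppose that $B$ in (iii) is a block matrix whose blocks have at least $n/C$ agents each, and that rows of $nB$ from different blocks are at distance at least $1/C$ in $\|\cdot\|$. Label all but $\varepsilon n$ agents by their blocks, up to renaming.

*Proof.* Compute a $(C,\delta)$-map with $\delta$ small.

(a) From the table, all agents compute the same near-optimal fractional assignment of cells to parts. Each agent realizes it using a private finite die, rolled at its first interaction. The profile of any partition is within $O(\delta)$ of the profile that the table predicts for its fractional assignment. Chernoff's bound controls the rounding.

(b) Both $\hat A$ and $B$ have Hilbert–Schmidt norm at most $C$, so $\|\hat A^2-B^2\|_{HS}=O(\delta)$. Thus all but $O(\delta)n$ rows of $n\hat A^2$ are within $\sqrt\delta$ of the corresponding rows of $nB^2$.

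Rows of $nB^2$ from different blocks are separated by some constant $\lambda=\lambda(C)>0$. To see this, let $f$ be the difference of the two block indicators, each scaled to have mean one, and use $\|B^2f\|\ge\|Bf\|^2/\|f\|$.

The table gives the distances between rows of $n\hat A^2$ up to $O(\sqrt\delta)$. Call a cell *central* if the cells within distance $\lambda/10$ of it have total $\alpha$-weight at least $1/(2C)$. For small $\delta$, every cell with an accurate row is central, and every central cell is within $\lambda/5$ of a true row. Grouping the central cells at distance less than $\lambda/2$ recovers the blocks. ∎

Let $\mathcal W_C$ be the set of symmetric kernels $[0,1]^2\to[0,C]$ of integral $1$ that satisfy (i) and (ii). These conditions are closed in the cut metric, so $\mathcal W_C$ is compact [13, Theorem 9.23]. A $C$-dense expander defines the step kernel $nA\in\mathcal W_C$.

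A *testable parameter* is a real function $f$ on $\bigcup_C\mathcal W_C$ that is cut-continuous on each $\mathcal W_C$. Examples are the normalized subgraph densities and the Max-Cut fraction. A protocol *estimates $f$ in $t$ rounds*, for given $C$ and $\varepsilon$, if on every $C$-dense expander, w.h.p., all but $\varepsilon n$ agents output a value within $\varepsilon$ of $f(nA)$ at round $t$.

**Theorem 15.** Let $f$ be a testable parameter.

(a) For all $C$ and $\varepsilon$, a finite-state protocol estimates $f$ in $O(n\log n)$ rounds.

(b) If $f$ is determined by the homomorphism densities of trees, then $O(n)$ rounds suffice.

(c) Otherwise, there are $C$ and $\varepsilon$ for which every protocol needs $\Omega(n\log n)$ rounds, even with unbounded memory and knowledge of $n$.

*Proof.* (a) The table of a $(C,\delta)$-map defines a kernel within cut distance $O(\delta)$ of $nA$. Output the value of $f$ at a nearest point of $\mathcal W_C$, and use uniform continuity.

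(b) By compactness and the Stone–Weierstrass theorem, $f$ is uniformly approximated by polynomials in tree densities. So it suffices to estimate finitely many of these.

For a rooted tree $R$ whose root has subtrees $R_1,\dots,R_j$, define $t_R=\prod_l(d\cdot Pt_{R_l})$ pointwise. The density of $R$ is $\mathbb E_\pi[t_R/d]$. Replace $d$ by the vector $\Delta/\Lambda$ of Lemma 16, which approximates it up to a common factor $\Theta(1)$.

After scaling, each $Pt_{R_l}$ is the equilibrium of a register that moves towards a function of the partner's label and earlier registers. Each $\pi$-average is computed as in the Measure stage. The resulting flow is triangular, and each register contracts once the earlier ones are fixed. So the flow reaches any fixed accuracy in bounded time.

After $O(n)$ rounds, an arbitrarily small fixed fraction of the labels remain to be changed, and Lemma 7 applies. The one-vertex tree has density $1$, which determines the unknown common factor.

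(c) Choose $U,U'\in\mathcal W_C$ with equal tree densities and $f(U)\ne f(U')$. Sample $n$-vertex graphs from the graphons $U/C$ and $U'/C$. With probability tending to $1$, these are $2C$-dense expanders, and their values of $f$ converge to $f(U)$ and $f(U')$ [13].

Let $t\le n\log n/(20C)$. Give each ordered adjacent pair a Poisson clock of rate $C/n$, and run for time $t/n$. With probability tending to $1$, the number of interactions is $t+o(n)$. So this changes the law of a random agent's output by $o(1)$.

Explore that agent's history backwards in time. Its expected size is at most $e^{2Ct/n}\le n^{1/10}$. The usual exploration coupling, which fails with probability $o(1)$, identifies the history with a branching process. In this process, an individual of type $x$ meets new individuals of type $y$ at rate $2U(x,y)\,dy$, and the roles are fair coins.

The probability density of a given finite history tree, with its times and roles, is
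$$\int\prod_{\{i,j\}\text{ an edge}}U(x_i,x_j)\ \prod_i\exp\Big(-2s_i\int U(x_i,y)\,dy\Big)\,dx ,$$
where $s_i$ is the length of time for which individual $i$ is followed. Expanding the exponentials turns this into an absolutely convergent series of tree densities. It is therefore the same for $U$ and $U'$.

The output of a random agent thus has the same law in the two cases, up to $o(1)$. This rules out estimation when $\varepsilon<\frac13\min\{1,|f(U)-f(U')|\}$. ∎

The constant kernel and the balanced two-block kernel with values $3/2$ and $1/2$ have the same tree densities but different triangle densities. Hence the time bound in Theorem 3 is optimal for $C\ge4$ and small $\varepsilon$.

## 5 Future works

Our number of states grows very quickly with $1/\varepsilon$, because each refinement needs registers for all the previous cells. Weak regularity partitions have only $\exp(\mathrm{poly}(1/\varepsilon))$ cells, so much smaller protocols may exist.

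A second question concerns vanishing cuts. Without expansion a common map can be impossible, but each well-connected part might still map itself. Our latch does not achieve this, since live tokens can leak into a part that has already finished.

## A Degree labels

Fix large integers $C'=C'(C)$ and $\Lambda$. Each agent counts the rounds that it initiates, up to the cap $C'\Lambda$. Initially nobody is *infected*. An uninfected initiator becomes infected if the responder is infected, and otherwise with probability $2^{-\Lambda}$.

On infection, an agent permanently sets $\Delta_u$ to its count, raised to $\Lambda/C'$ if it is smaller. Until then, $\Delta_u=\Lambda$.

**Lemma 16.** Assume (i) and (ii), and let $\varepsilon'>0$. For large $\Lambda$, the following hold w.h.p. All labels are frozen within $O(n\log n)$ rounds, and all but any fixed fraction within $O(n)$ rounds. The final labels satisfy $\|\Delta/T-d\|\le\varepsilon'$ for some $T=\Theta(\Lambda)$, where the constants in $\Theta$ depend only on $C$.

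*Proof.* By (i) and (ii), when $i$ agents are infected, a round infects a new agent with probability
$$\Theta\big((i/n+2^{-\Lambda})(1-i/n)\big).$$
Compare the waiting times, from above and below, with independent geometric variables. This gives both bounds on the freezing time.

Fix a small $\delta>0$, and take $\Lambda\ge2\log_2(1/\delta)$. The same comparison shows that $\delta n$ agents are infected at a round $Tn$ with $T=\Theta(\Lambda)$, and that $(1-\delta)n$ are infected $O(n\log(1/\delta))$ rounds later.

At round $jn$, the uncapped count of $u$ is binomial with mean $jd_u$. By Chebyshev's inequality for multinomial counts, w.h.p. the mean square deviation over the agents is $O(\Lambda)$ for every integer $j=O(\Lambda)$.

For the agents infected between the two rounds above, bound the frozen count by the counts at the enclosing multiples of $n$. Choose $C'$ so that every $Td_u$ lies in $[\Lambda/C',C'\Lambda]$. Truncation then only reduces the error. The other agents contribute $O(\delta)$, so
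$$\|\Delta/T-d\|^2=O\big(\delta+1/\Lambda+\log^2(1/\delta)/\Lambda^2\big).$$
Take $\delta$ small and then $\Lambda$ large. ∎
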